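# The Numerics of Chaotic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus optimization differs from ordinary gradient play in one operation: it multiplies by the transposed Jacobian of the gradient vector field. We determine what this operation is worth for global convergence in $n$-dimensional general-sum games with independent Gaussian payoffs. Outside an explicit ordered phase, and in particular for bilinear games on cubes, every algorithm that only evaluates the vector field needs $\Omega(n)$ evaluations to find an approximate Nash equilibrium. With transposed products, a number of steps independent of $n$ suffices for every fixed accuracy. This gives a linear-time average-case approximation scheme for two-action polymatrix games, where the worst-case problem is PPAD-hard. The algorithm walks randomly in the near-kernel of the Jacobian while the best-response curve follows a curve-shortening flow backwards in time.

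## 1 Introduction

Adversarial training has made equilibrium computation in high-dimensional games a routine task. The usual approach is gradient play, in which each player uses the gradient of its own utility with respect to its own variables. When the interaction is strong, such dynamics are often chaotic [9, 23], and large random games have been described as unlearnable [10].

Mescheder, Nowozin and Geiger [16] traced the local failure of gradient play to the eigenvalues of the Jacobian of the gradient vector field $v$. Their remedy, consensus optimization, adds a descent step on $L=\frac12|v|^2$. This requires double backpropagation, that is, a product with $v'(x)^{\mathsf T}$. They proved local convergence, reported that minimizing $L$ alone works poorly, and left global convergence open.

We ask whether the transposed Jacobian makes it possible to solve typical games globally, and whether a better use of $v$ alone could do the same. We answer both questions for two-player games on cubes with independent Gaussian interactions and a separable convex penalty. Our contributions are the following:

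- We characterize when evaluations of $v$ suffice. In the ordered phase, $O(1)$ evaluations reach any fixed accuracy. In the chaotic phase, $\Theta(n)$ are necessary and sufficient, even with unlimited computation.
- We give an algorithm that reaches any fixed accuracy in both phases with $O(1)$ evaluations and transposed products. One transposed product can be simulated by $O(n)$ evaluations, so this separation is the largest possible.
- We show that for every fixed $\varepsilon>0$, an $\varepsilon$-Nash equilibrium of a Gaussian two-action polymatrix game can be found with high probability in time linear in the size of the input.

To our knowledge, no polynomial-time algorithm was known to reach arbitrarily small constant regret in the chaotic phase. All proofs are given in the supplementary material.

## 2 Background

We first define the games and the two kinds of access to them. We then rewrite the equilibrium condition as a fixed-point equation.

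For a vector $y$, we write $|y|$ for its Euclidean norm and $\|y\|^2$ for the *average* of its squared entries. Scalar functions act entrywise, and $G,G',G_k$ denote independent standard normal variables. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 Random Two-Player Games

The players choose $\phi,\theta\in[-1,1]^n$ and maximize, respectively,
$$
f(\phi,\theta)=\phi^{\mathsf T}(A\theta+b_1)-\sum_i r(\phi_i),\qquad
g(\phi,\theta)=\theta^{\mathsf T}(B\phi+b_2)-\sum_i r(\theta_i).
$$
The entries of $A,B$ are $\mathcal N(0,1/n)$, those of $b_1,b_2$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The penalty $r:[-1,1]\to\mathbb R$ is known, continuous, even and convex. Examples are $r=0$, weight decay and negative entropy.

Put $N=2n$, $x=(\phi,\theta)$ and $b=(b_1,b_2)$. We call the two halves of a vector in $\mathbb R^N$ its *blocks*. Where $r$ is differentiable, the gradient vector field is
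$$
v(x)=Wx+b-r'(x),\qquad W=\begin{pmatrix}0&A\\B&0\end{pmatrix}.
$$

Let $r^*(z)=\max_{|x|\le1}(xz-r(x))$. The *best response* $\rho(z)$ is a maximizer, chosen so that $\rho$ is odd. It is nondecreasing. The regret of coordinate $i$ is
$$
R_i(x)=\psi\big((Wx+b)_i,x_i\big),\qquad \psi(z,x)=r^*(z)+r(x)-xz .
$$
Thus $\sum_iR_i$ is the sum of the amounts that the two players can gain by deviating. We call $x$ an *$\varepsilon$-equilibrium* if $\frac1N\sum_iR_i\le\varepsilon$, and a *uniform $\varepsilon$-equilibrium* if $\max_iR_i\le\varepsilon$. Exact equilibria exist by Kakutani's theorem.

For $r=0$, each coordinate can be viewed as a separate player with actions $\pm1$ and mean action $x_i$. This is a polymatrix game, and uniform $\varepsilon$-equilibria are its $\varepsilon$-Nash equilibria. Its payoffs are of order one at typical profiles but range over an interval of length about $\sqrt n$. After rescaling payoffs to $[0,1]$, our accuracy would therefore be of order $\varepsilon/\sqrt n$.

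### 2.2 Forward and Reverse Queries

A *forward query* returns $Wx+b$ for a chosen $x\in\mathbb R^N$. Forward queries provide $v(x)$, both utilities, exact best responses and products $v'(x)w$. They therefore cover simultaneous and alternating gradient ascent, extragradient, optimistic and adaptive methods, fictitious play and Newton–GMRES.

A *reverse query* returns $W^{\mathsf T}w$. Since $r$ is known, this is equivalent to the double-backpropagation product $v'(x)^{\mathsf T}w$. Consensus optimization uses one query of each kind per step.

### 2.3 Equilibria as Fixed Points

For a response function $U:\mathbb R\to[-1,1]$, define the residual
$$
F_U(z)=WU(z)+b-z,\qquad z\in\mathbb R^N .
$$
If $F_\rho(z)=0$, then $\rho(z)$ is an equilibrium. Since $\rho$ may jump, we also use the averaged response $\rho_\nu(z)=(r^*(z+\nu)-r^*(z))/\nu$ for $\nu>0$.

**Lemma 1.** *The function $\rho_\nu$ is Lipschitz with values in $[-1,1]$, and*
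$$R_i(\rho_\nu(z))\le2\nu+2|F_{\rho_\nu}(z)_i|.$$

## 3 Convergence Theory for Gradient Play

In this section we determine what forward queries can achieve. Let $\hat U_k(s)$ be the coefficients of $U(\sqrt s\,G)$ in the orthonormal Hermite basis, and put
$$
V_U(s)=\mathbb E\,U(\sqrt s\,G)^2,\qquad \chi_U(s)=\frac1s\sum_{k\ge1}k\,\hat U_k(s)^2 .
$$
If $U$ is Lipschitz, then $\chi_U(s)=\mathbb E\,U'(\sqrt s\,G)^2$. If $U$ has a jump, then $\chi_U(s)=\infty$. We call $s$ *self-consistent* for $U$ if $s=\sigma^2+V_U(s)$. The following fact is a version of an argument of Bolthausen [5].

**Proposition 2.** *Let $U$ be continuous, and let $s$ be self-consistent with $\chi_U(s)\le1$. Draw $z^0\sim\mathcal N(0,sI)$ and iterate $z^{\ell+1}=WU(z^\ell)+b$. For fixed $\ell$, the empirical law of each block of $z^\ell$ converges in probability to $\mathcal N(0,s)$. Moreover, $\|F_U(z^\ell)\|$ converges in probability to a constant that tends to zero as $\ell\to\infty$.*

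We call the game *ordered* if $\chi_\rho(s)\le1$ for some $s$ that is self-consistent for $\rho$, and *chaotic* otherwise. Bilinear games have $\rho=\operatorname{sign}$ and are chaotic for every $\sigma$. The logit response $\rho(z)=\tanh(\beta z)$ is ordered for $\beta\le1$ and chaotic for large $\beta$.

**Theorem 3.**

*(a) In an ordered game, for every $\varepsilon>0$, a number of forward queries independent of $n$ finds an $\varepsilon$-equilibrium with high probability.*

*(b) In a chaotic game, there are $\varepsilon_0,c_0>0$ such that, for all large $n$, every randomized algorithm with at most $c_0n$ forward queries outputs an $\varepsilon_0$-equilibrium with probability at most $e^{-c_0n}$.*

The reason for (b) is that an algorithm must choose each new direction before seeing the response to it. When $\chi_\rho>1$, a small correction creates more unpredictable error than the later corrections can remove.

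## 4 Annealed Consensus

We now derive an algorithm that overcomes this obstruction and state its convergence guarantee.

### 4.1 Derivation

Consider responses $u(t,\cdot)$ that start at $u(0,\cdot)=U$ and flatten as $t$ grows. For large $t$, Proposition 2 solves the fixed-point equation. We would like to follow the solution back to $t=0$. At the edge of the ordered phase, however, the negative Jacobian of the residual,
$$
J=I-W\operatorname{diag}(d),\qquad d=u_z(t,z),
$$
becomes nearly singular, and ordinary path following breaks down.

We use the singularity to continue. Let $\zeta$ be a centered Gaussian vector with $J\zeta\approx0$ and coordinate variances $a_i$. Replace $(t,z)$ by $(t-h,z+\sqrt h\,\zeta)$. To second order, the residual changes by
$$
-\sqrt h\,J\zeta+hW\big(\tfrac12u_{zz}\zeta^2-u_t\big).
$$
If $u_t=\frac12a_iu_{zz}$ in every coordinate, this change has mean zero, and the errors of successive steps add in squares.

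Such a $\zeta$ is obtained by minimizing the linearized squared residual with a random target. This step is the analogue of descent on $L$, and it is the only step that uses reverse queries. The covariance of $\zeta$ is a multiple of
$$Q=(J^{\mathsf T}J+\eta^2I)^{-1}.$$
We will show that, after normalization, its diagonal is close to
$$
a_c(d)=\frac1{1+cd^2}
$$
for a scalar $c\in[0,1]$. The response should therefore solve
$$
u_t=\frac{u_{zz}}{2\,(1+c(t)\,u_z^2)},\qquad u(0,\cdot)=U. \tag{1}
$$
For constant $c>0$, equation (1) is the curve-shortening flow of the graph of $\sqrt c\,u$.

The value of $c(t)$ depends on the distribution of the coordinates, which in turn depends on $u$. We resolve this circularity by a fixed-point argument whose dimension does not depend on $n$. Lemma 6 below supplies the resulting parameters $s,h,\eta,\kappa_k$ and functions $u_k$ of Algorithm 1.

> **Algorithm 1: Annealed consensus**
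>
> 1. Draw $z\sim\mathcal N(0,sI)$. Repeat $z\leftarrow Wu_K(z)+b$ a total of $\ell$ times.
> 2. For $k=K,\dots,1$:
>    - Put $J=I-W\operatorname{diag}(u_k'(z))$ and draw independent $w,w'\sim\mathcal N(0,\kappa_kI)$.
>    - From $\zeta=0$, take $\ell$ gradient steps on $\frac12|J\zeta-w|^2+\frac12|\eta\zeta-w'|^2$.
>    - Set $z\leftarrow z+\sqrt h\,\zeta$.
> 3. Return $z$.

The gradient steps have size $((1+3\Lambda)^2+1)^{-1}$, where $\Lambda=\max|U'|$.

### 4.2 Convergence

Let $\eta\in(0,1]$ and let $\mu$ be a probability measure on $[-\Lambda,\Lambda]$. Consider the equation
$$
1-\frac1y=\int\frac{d^2}{1+\eta^2y+d^2\,\dfrac{\eta^2y^2}{1+\eta^2y^2}}\;\mu(\mathrm dd),\qquad y\ge1. \tag{2}
$$
The left side increases strictly from $0$ to $1$. The right side is nonincreasing and tends to $0$. Hence there is a unique solution, and it depends continuously on $\mu$. Define
$$
\kappa_\eta(\mu)=\eta^2+\frac1y,\qquad
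c_\eta(\mu)=\frac{\eta^2y^2}{(1+\eta^2y^2)(1+\eta^2y)}\in[0,1].
$$
For $d\in\mathbb R^N$, let $\operatorname{dist}(d,\mu)$ be the larger of the 2-Wasserstein distances from $\mu$ to the empirical laws of the blocks of $d$.

**Lemma 4.** *Fix $\eta,\Lambda,\mu$, and put $\kappa=\kappa_\eta(\mu)$ and $c=c_\eta(\mu)$. There are $C<\infty$ and $\delta_n\to0$ such that, with high probability, simultaneously for all $d\in[-\Lambda,\Lambda]^N$,*
$$
\|\kappa\operatorname{diag}Q-a_c(d)\|\le C\operatorname{dist}(d,\mu)+\delta_n .
$$

The uniformity matters because the algorithm's vector $d$ depends on $W$.

In the next three statements, $U:\mathbb R\to[-1,1]$ is smooth and periodic. Periodicity only simplifies the analysis of (1), and we remove it afterwards.

**Lemma 5.** *For every piecewise constant $c:[0,T]\to[0,1]$, equation (1) has a unique periodic solution that is smooth on each piece. It satisfies*
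$$
|u|\le1,\qquad |u_z|\le\Lambda,\qquad t\,u_z^2\le1+\Lambda^2,\qquad
\big(\partial_t-\tfrac12a_c(u_z)\partial_z^2\big)u_z^2\le0 .
$$
*Each derivative $\partial_z^mu$ is bounded by a constant depending only on $U$ and $m$.*

Fix an integer $K\ge1$ and put $\eta=K^{-3/2}$. Given $T,s,c_1,\dots,c_K$, let $h=T/K$. Solve (1) with $c(t)=c_k$ on $((k-1)h,kh]$, and write $u_k=u(kh,\cdot)$. Define a scalar Markov chain by
$$
Z_K\sim\mathcal N(0,s),\qquad Z_{k-1}=Z_k+\sqrt{h\,a_{c_k}(u_k'(Z_k))}\;G_k .
$$
Let $\mu_k$ be the law of $u_k'(Z_k)$, and put $\kappa_k=\kappa_\eta(\mu_k)$.

**Lemma 6.** *There are $T\in[0,2(1+\Lambda^2)]$, $s>0$ and $c_1,\dots,c_K\in[0,1]$ such that:*

1. *$s$ is self-consistent for $u_K$, and $\chi_{u_K}(s)\le1$;*
2. *$c_k=c_\eta(\mu_k)$ for every $k$;*
3. *$h\kappa_k\le C/K^2$ for every $k$, where $C$ depends only on $U$.*

**Proposition 7.** *There is a constant $C$, depending only on $U$, with the following property. For every $K$ and all sufficiently large $\ell$, independent of $n$, the output of Algorithm 1 satisfies $\|F_U(z)\|\le C/\sqrt K$ with high probability.*

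A small average residual can then be made small in every coordinate.

**Lemma 8.** *For every Lipschitz $U$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds with high probability. From any $z$ with $\|F_U(z)\|\le\delta$, one can compute $z'$ with $\max_i|F_U(z')_i|\le\varepsilon$ using $O(\log\log n)$ forward queries and $O(n^2)$ operations.*

We arrive at the main result. Operations are arithmetic operations, Gaussian draws and evaluations of fixed scalar functions.

**Theorem 9.** *For every $r$, $\sigma>0$ and $\varepsilon>0$, a randomized algorithm finds an $\varepsilon$-equilibrium with high probability, using a number of forward and reverse queries that does not depend on $n$. With $O(\log\log n)$ further forward queries it finds a uniform $\varepsilon$-equilibrium. Given the payoff matrices, it uses $O(n^2)$ operations in total.*

**Corollary 10.** *In a chaotic game, for every sufficiently small fixed $\varepsilon$, the query complexity of finding an $\varepsilon$-equilibrium with high probability is $\Theta(n)$ with forward queries alone. It is $O(1)$ when reverse queries are also allowed.*

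## 5 Discussion

The local analysis in [16] requires an invertible Jacobian. Our global argument relies on a nearly singular one. The last inequality in Lemma 5 shows that once the walk reaches the edge of the ordered phase, it retains the near-kernel that it needs.

Theorem 9 and its proof also apply with one block in place of two, where $W$ is an $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries. Deleting the diagonal changes each coordinate of $Wx$ by $o(1)$. This covers polymatrix games on the complete graph. The same argument finds approximate fixed points of chaotic recurrent networks [23] with Gaussian biases.

The results have several limitations. Algorithm 1 uses the same operations as consensus optimization, but we do not prove that the original iteration converges, and our games are not GANs. The accuracy is fixed before $n$ grows, and we give no bound on how the constants depend on it. The schedule comes from Brouwer's theorem, although it depends neither on $n$ nor on the instance. We also do not show that the output is close to an exact equilibrium.

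Finally, the independence of $A$ and $B$ matters. In a zero-sum game, a reverse query can be simulated by forward queries, so there is no separation. Intermediate correlations, more than two actions, and exact equilibria remain open.

## 6 Related Work

Transposed Jacobians also appear in symplectic gradient adjustment [3]. Later analyses of consensus optimization give accelerated local rates [2], or global rates for zero-sum games under a condition that keeps the Jacobian well conditioned [1]. For linear systems, large gaps between methods with and without the transpose are classical [19]. Shugart and Altschuler [21] prove a constant-factor gap between quadratic min-max problems and the corresponding variational inequalities.

Finding an $\varepsilon$-Nash equilibrium of a two-action polymatrix game is PPAD-complete for a constant $\varepsilon$ [20]. Descent on the regret gives a $(\frac12+\delta)$-approximation for payoffs in $[0,1]$ [8]. Random bimatrix games on simplices are tractable because they have equilibria of small support [4], an argument that does not apply to cubes. Hart and Mas-Colell [11] construct games in which uncoupled dynamics fail, and chaos in random games is studied in [9, 10]. Theorem 3 shows that the familiar criterion for chaos is a barrier for all algorithms with forward access. Minimizing the squared residual is an established heuristic for locating fixed points of recurrent networks [26].

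Our algorithm builds on incremental methods for spin glasses due to Subag [25] and Montanari [17], and on the partial-coloring walk of Lovett and Meka [15]. Sellke [22] precedes an incremental phase by a fixed-point phase, as we do. The closest works are by Montanari and Subag [18], who solve random equations on the sphere, and by Jekel, Sandhu and Shi [12], who take resolvent-shaped Gaussian steps whose coordinates follow a diffusion associated with the Parisi equation. The new ingredients here are the flow (1), its self-consistent schedule and the persistence of the near-kernel. No assumption on replica symmetry breaking is needed.

The link between martingales and curvature flows appears in [24]. Equation (2) is a special case of the master equations in [6]. The derivative estimates use Kruzhkov's doubling of variables [13].

## 7 Conclusion

In Gaussian games on cubes, chaos prevents every method based on the players' own gradients from finding approximate equilibria in $o(n)$ steps. It does not make those equilibria hard to compute. The transposed Jacobian product, which [16] used for local stability, reduces the number of steps from order $n$ to a constant.

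# Supplementary Material: Proofs

We use Gaussian integration by parts, Gaussian concentration and the Gaussian Poincaré inequality. We also use the fact that an $m\times k$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt k+t$ with probability at most $e^{-t^2/2}$ [7]. In particular, $\|W\|_{\rm op}\le3$ with high probability.

## Equilibria as fixed points

**Proof of Lemma 1.** The function $r^*$ is 1-Lipschitz with derivative $\rho$ almost everywhere. Hence $\rho_\nu(z)$ is the average of $\rho$ over $[z,z+\nu]$, and it is $2/\nu$-Lipschitz. The function $\psi$ is 2-Lipschitz in $z$, convex in $x$, and zero at $(z,\rho(z))$. Jensen's inequality gives $\psi(z,\rho_\nu(z))\le2\nu$. The claim follows from $W\rho_\nu(z)+b=z+F_{\rho_\nu}(z)$. ∎

## Gradient play

Consider an algorithm that is given $b$ and makes $k\le n$ forward queries. Apply Gram–Schmidt in the norm $\|\cdot\|$ to the first and second blocks of its queries. This gives orthonormal vectors $e_1,\dots,e_k$ and $e'_1,\dots,e'_k$. If a query adds no new direction, choose one arbitrarily. Put
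$$\xi_j=Ae_j',\qquad \xi_j'=Be_j.$$
Let $\mathcal F_j$ be generated by $b$, the random seed and $(\xi_l,\xi_l')_{l\le j}$. Then $e_j,e'_j$ are $\mathcal F_{j-1}$-measurable.

Given $\mathcal F_{j-1}$, the restrictions of $A$ and $B$ to the orthogonal complements of the earlier directions retain their Gaussian laws. Therefore $\xi_j,\xi'_j$ are independent standard Gaussian vectors, independent of $\mathcal F_{j-1}$. Every query $x$ has the form
$$
x=\Big(\sum_l\alpha_le_l,\ \sum_l\beta_le_l'\Big),\qquad
Wx+b=\Big(b_1+\sum_l\beta_l\xi_l,\ b_2+\sum_l\alpha_l\xi'_l\Big), \tag{3}
$$
with $|\alpha|,|\beta|\le1$ if $x\in[-1,1]^N$.

**Proof of Proposition 2.** For fixed $k$, the empirical law of the rows of $(b_1,\xi_1,\dots,\xi_k)$ converges in 2-Wasserstein distance to its Gaussian law. This convergence is uniform under linear maps of bounded norm. By (3), the joint empirical law of $(z^{\ell+1},z^{\ell+2})$ on one block is therefore asymptotically centered Gaussian. Its covariance entries are $\sigma^2$ plus the averaged inner products of $U(z^\ell),U(z^{\ell+1})$ on the other block.

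By induction, the empirical law of $(z^\ell,z^{\ell+1})$ on each block tends to a Gaussian law with variances $s$ and covariance $C_\ell$. Here $C_0=0$, because $z^0$ is independent of the game, and
$$
C_{\ell+1}=H(C_\ell),\qquad H(C)=\sigma^2+\sum_{k\ge0}\hat U_k(s)^2(C/s)^k .
$$
The function $H$ is nondecreasing and convex on $[0,s]$, with $H(s)=s$ and $H'(s)=\chi_U(s)\le1$. Thus $H(C)-C$ is nonnegative and nonincreasing. If it vanished at some $C<s$, it would vanish on $[C,s]$, and hence everywhere by analyticity. This contradicts $H(0)>0$. Therefore $C_\ell\uparrow s$, and
$$\|F_U(z^\ell)\|^2=\|z^{\ell+1}-z^\ell\|^2\longrightarrow2(s-C_\ell).\qquad∎$$

**Proof of Theorem 3.** (a) Since $\chi_\rho(s)<\infty$, the monotone function $\rho$ is continuous. Apply Proposition 2 and use $R_i(\rho(z))\le2|F_\rho(z)_i|$.

(b) *Step 1: a scale at which errors are amplified.* For $s\in[\sigma^2,\sigma^2+1]$ and $0\le t\le s$, define
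$$
\Delta_U(s,t)=\mathbb E\operatorname{Var}\big(U(\sqrt{s-t}\,G+\sqrt t\,G')\mid G\big)
=\sum_k\hat U_k(s)^2\big(1-(1-t/s)^k\big).
$$
This function is concave and nondecreasing in $t$, and $\Delta_U(s,t)/t\uparrow\chi_U(s)$ as $t\downarrow0$.

Put $E_\nu(z)=\rho_\nu(z)-\rho_\nu(z-\nu)$. Then $0\le\rho_\nu-\rho\le E_\nu$ and $\int E_\nu\le2\nu$, so
$$\mathbb E\,E_\nu(\sqrt s\,G)\le\nu/\sigma.$$
Consequently $V_{\rho_\nu}\to V_\rho$ and $\Delta_{\rho_\nu}\to\Delta_\rho$ uniformly, and the limits are continuous.

The set $\mathcal S$ of self-consistent values for $\rho$ is compact. In a chaotic game, the relatively open sets $\{s:\Delta_\rho(s,t)>t\}$ increase as $t\downarrow0$ and cover $\mathcal S$. Hence there is $\tau\in(0,\sigma^2)$ with
$$
\min_{s\in\mathcal S}\Delta_\rho(s,\tau)>\tau. \tag{4}
$$
In particular, $V_\rho(s)>\tau$ on $\mathcal S$.

*Step 2: uniform estimates.* Count the output as a final query, so that $k\le c_0n+1$. Fix $\nu,\delta>0$. For $\alpha,\beta$ in the unit ball of $\mathbb R^k$, write $z=b_1+\sum_l\beta_l\xi_l$ and $s=\sigma^2+|\beta|^2$. We claim that for small $c_0$, with probability at least $1-e^{-c_0n}$, the following estimates and their analogues for the second block hold for all $\alpha,\beta$ and $j\le k$:
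$$
\Big|\frac1n\sum_i\varphi(z_i)-\mathbb E\varphi(\sqrt s\,G)\Big|\le\delta
\quad\text{for }\varphi\in\{\rho_\nu^2,E_\nu\}, \tag{5}
$$
$$
\Big\|\rho_\nu(z)-\sum_{l\le j}\alpha_le_l\Big\|^2\ge
\Delta_{\rho_\nu}\Big(s,\sum_{l\ge j}\beta_l^2\Big)-\delta. \tag{6}
$$

First fix $\alpha,\beta,j$. Then (5) follows from Hoeffding's inequality. For (6), clip the entries of $\sum_{l\le j}\alpha_le_l$ to $[-1,1]$. This can only decrease the left side, and the clipped vector is $\mathcal F_{j-1}$-measurable.

Given $\mathcal F_{j-1}$, the squared differences are independent and bounded by $4$. Their means are at least $\operatorname{Var}(\rho_\nu(z_i)\mid\mathcal F_{j-1})$. These conditional variances are themselves bounded and i.i.d. over $i$, with mean $\Delta_{\rho_\nu}(s,\sum_{l\ge j}\beta_l^2)$. Two applications of Hoeffding's inequality give (6).

Thus both estimates hold with $\delta/2$ in place of $\delta$, except with probability $e^{-c(\delta)n}$. Outside another exponentially unlikely event, the matrix $(\xi_1,\dots,\xi_k)$ has norm at most $3\sqrt n$. Both sides of (5) and (6) then have a modulus of continuity in $(\alpha,\beta)$ that is independent of $n$ and $k$. A union bound over $j$ and a net of size $C(\nu,\delta)^k$ proves the claim.

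*Step 3: a contradiction.* Suppose that these estimates hold and that the output $x$ is an $\varepsilon_0$-equilibrium. Use the representation (3), and let $z=Wx+b$. Write $\omega$ for any quantity that tends to zero with $\nu+\delta+\varepsilon_0/\nu$, uniformly in $n$.

The inequalities $r^*(z_i\pm\nu)\ge x_i(z_i\pm\nu)-r(x_i)$ give
$$
\rho_\nu(z_i-\nu)-R_i/\nu\le x_i\le\rho_\nu(z_i)+R_i/\nu .
$$
Together with (5), this yields
$$\|x-\rho_\nu(z)\|^2\le2(\nu/\sigma+\delta+\varepsilon_0/\nu)=\omega.$$
By (5) again, $s_1=\sigma^2+|\beta|^2$ and $s_2=\sigma^2+|\alpha|^2$ satisfy
$$
s_2=\sigma^2+V_\rho(s_1)+\omega,\qquad s_1=\sigma^2+V_\rho(s_2)+\omega .
$$
Since $\rho$ is odd and monotone, $V_\rho$ is nondecreasing. Every solution of the exact system therefore has $s_1=s_2\in\mathcal S$. By compactness, $s_1$ and $s_2$ lie within $\omega$ of a common $s\in\mathcal S$. In particular, $|\alpha|^2+|\beta|^2=2V_\rho(s)+\omega>\tau$.

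Let $j$ be the last index for which $t_1=\sum_{l\ge j}\beta_l^2$ and $t_2=\sum_{l\ge j}\alpha_l^2$ satisfy $t_1+t_2\ge\tau$. Let $\bar x$ be the expansion of $x$ truncated after index $j$. Then $2\|x-\bar x\|^2<\tau$. On the other hand, (6) and concavity give
$$
2\|\rho_\nu(z)-\bar x\|^2\ge\Delta_\rho(s,t_1\wedge\tau)+\Delta_\rho(s,t_2\wedge\tau)-\omega\ge\Delta_\rho(s,\tau)-\omega .
$$
The triangle inequality now implies $\sqrt{\Delta_\rho(s,\tau)}\le\sqrt\tau+\omega$. This contradicts (4) if we choose $\nu$ and $\delta$, and then $\varepsilon_0$, small enough. Finally, choose $c_0$ as in Step 2. ∎

## Annealed consensus

**Proof of Lemma 4.** Constants in this proof depend on $\eta$ and $\Lambda$. Put $P=JQ$ and $M=I-JQJ^{\mathsf T}$. The matrices $P,Q,M$ have bounded operator norms for every $J$, and $\operatorname{tr}M=\eta^2\operatorname{tr}Q$. A variation $\dot J$ produces
$$
\dot Q=-Q\dot J^{\mathsf T}P-P^{\mathsf T}\dot JQ,\qquad
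\dot P=M\dot JQ-P\dot J^{\mathsf T}P. \tag{7}
$$
Thus $P$ and $Q$ are Lipschitz functions of $J$ in Frobenius norm.

*Step 1: a deterministic vector.* Let $d=(d^0,d^0)$, where $d^0\in[-\Lambda,\Lambda]^n$ is deterministic and its empirical law tends to $\mu$. By the Poincaré inequality, each entry of $P$ and $Q$ has variance $O(1/n)$. Put
$$
q_j=\mathbb EQ_{jj},\quad p_j=\mathbb EP_{jj},\quad
\alpha=\frac1N\sum_jd_j^2q_j,\quad
\beta=\frac1N\mathbb E\operatorname{tr}M=\frac{\eta^2}N\sum_jq_j .
$$
By the symmetry between the players, these averages are the same on each block.

The diagonal entries of $P=JQ$ and $J^{\mathsf T}P+\eta^2Q=I$ are
$$
P_{jj}=Q_{jj}-\sum_lW_{jl}d_lQ_{lj},\qquad
1=\eta^2Q_{jj}+P_{jj}-d_j\sum_lW_{lj}P_{lj},
$$
where $l$ ranges over the block not containing $j$. By (7),
$$
\frac{\partial Q_{lj}}{\partial W_{jl}}=d_l(Q_{ll}P_{jj}+P_{jl}Q_{lj}),\qquad
\frac{\partial P_{lj}}{\partial W_{lj}}=-d_j(M_{ll}Q_{jj}-P_{lj}^2).
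$$
Integrate by parts. The second term in each bracket contributes $O(1/n)$ by Cauchy–Schwarz. The expectations of the first terms factor up to $o(1)$ by the variance bound. Uniformly in $j$, we obtain
$$
(1+\alpha)p_j=q_j+o(1),\qquad 1=(\eta^2+\beta d_j^2)q_j+p_j+o(1).
$$
With $y=1+\alpha$, this gives
$$q_j=\big(\eta^2+1/y+\beta d_j^2\big)^{-1}+o(1).$$

Pass to a subsequence along which the bounded numbers $\alpha,\beta$ converge. Averaging the identity $(\eta^2+1/y+\beta d_j^2)q_j=1+o(1)$ shows that the limits satisfy
$$
(\eta^2+1/y)\,\beta/\eta^2+\beta(y-1)=1,\qquad\text{that is,}\qquad \beta=\frac{\eta^2y}{1+\eta^2y^2}.
$$
Substituting this into the definition of $\alpha$ gives (2). The limit is therefore unique, and it satisfies $\beta/\kappa=c$. Hence $\kappa q_j=a_c(d_j)+o(1)$. With the variance bound, it follows that
$$\Phi=\|\kappa\operatorname{diag}Q-a_c(d)\|$$
has expectation $o(1)$.

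*Step 2: uniformity.* The function $\Phi$ is $C/\sqrt n$-Lipschitz in $W$, whose random entries have variance $1/n$. Gaussian concentration gives
$$\Pr\big(\Phi>\mathbb E\Phi+n^{-1/4}\big)\le e^{-n^{3/2}/C}.$$
The law of $\Phi$ is unchanged if $d$ is permuted within its blocks. There are $(n!)^2$ such permutations, so with high probability $\Phi=o(1)$ for all of them.

An arbitrary $d$ lies within $\operatorname{dist}(d,\mu)+o(1)$ of one of these permuted vectors $d^\pi$ in the norm $\|\cdot\|$. When $\|W\|_{\rm op}\le3$, the corresponding matrices $J$ differ by at most $3\sqrt N\|d-d^\pi\|$ in Frobenius norm. The Lipschitz bounds for $Q$ and $a_c$ finish the proof. ∎

**Proof of Lemma 5.** A smooth, strictly parabolic quasilinear equation on a circle has a unique smooth solution for a short time, and the solution continues while its spatial derivatives remain bounded [14]. It therefore suffices to prove the estimates.

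Write $a=a_c(u_z)$ and $\mathcal L=\partial_t-\frac12a\,\partial_z^2$. Since $p\,a_c'(p)\le0$ for all $p$,
$$
\mathcal Lu^2=-a\,u_z^2,\qquad
\mathcal Lu_z^2=\big(u_z\,a_c'(u_z)-a\big)u_{zz}^2\le0 .
$$
The maximum principle gives $|u|\le1$ and $|u_z|\le\Lambda$, so $a\ge(1+\Lambda^2)^{-1}$. Applying it to $u^2+t\,u_z^2/(1+\Lambda^2)$ gives $t\,u_z^2\le1+\Lambda^2$.

For the higher derivatives we use the following claim. Suppose that $w$ is periodic, that $|w|\le M$ and $|w_z(0,\cdot)|\le M$ with $M\ge1$, and that
$$
w_t=\alpha w_{zz}+H,\qquad \alpha\ge\alpha_0>0,\qquad |H|\le M(1+w_z^2).
$$
Then $|w_z|\le C(M,\alpha_0)$.

To prove the claim, put $\lambda=3M/\alpha_0$ and $\omega(y)=\lambda^{-1}\log(1+Ly)$, so that $\omega''=-\lambda\omega'^2$. Define $y_0$ by $\omega(y_0)=3M$. Choose $L$ so large that $\omega'(y_0)=L\lambda^{-1}e^{-3\lambda M}>M$. On $0\le z-z'\le y_0$, consider
$$
\Psi=\pm\big(w(t,z)-w(t,z')\big)-\omega(z-z').
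$$
This function is nonpositive at $t=0$ and when $z-z'\in\{0,y_0\}$. At a positive maximum, the left time derivative would be nonnegative, and
$$w_z(z)=w_z(z')=\pm\omega',\qquad \pm w_{zz}(z)\le\omega'',\qquad \mp w_{zz}(z')\le\omega''.$$
These relations give $\Psi_t\le2\alpha_0\omega''+2M(1+\omega'^2)<0$, a contradiction. Hence $\Psi\le0$ and $|w_z|\le\omega'(0)$.

Apply the claim successively to $w=\partial_z^mu$ for $m\ge1$, with $\alpha=a/2$. For $m=1$ we have $H=\frac12a_c'(w)w_z^2$. For $m\ge2$, the term $H$ is affine in $w_z$, with coefficients bounded by the previous steps. No step differentiates $c(t)$. ∎

**Proof of Lemma 6.** Put $T_*=2(1+\Lambda^2)$. On $[0,T_*]\times[\sigma^2,\sigma^2+1]\times[0,1]^K$, consider the map
$$
T\mapsto\Pi\big(T+\chi_{u_K}(s)-1\big),\qquad
s\mapsto\sigma^2+V_{u_K}(s),\qquad c_k\mapsto c_\eta(\mu_k),
$$
where $\Pi$ is the projection onto $[0,T_*]$. By the bounds and uniqueness in Lemma 5 and the Arzelà–Ascoli theorem, each $u_k$ depends continuously in $C^1$ on the parameters. The map is therefore continuous, and it has a fixed point by Brouwer's theorem.

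At $T=T_*$, Lemma 5 gives $\chi_{u_K}\le\frac12$, so the fixed point has $T<T_*$. It follows that $\chi_{u_K}(s)\le1$, with equality if $T>0$. This proves the first two assertions. The third is trivial if $T=0$, so assume $T>0$.

On each piece, time derivatives of $u$ can be expressed through spatial derivatives and are uniformly bounded. Taylor expansion gives
$$
\mathbb E\,u_{k-1}'(Z_{k-1})^2=\mathbb E\,u_k'(Z_k)^2-h\,\mathbb E\big(\mathcal Lu_z^2\big)(kh,Z_k)+O(h^2).
$$
Since $\mathcal Lu_z^2\le0$ and $\mathbb E\,u_K'(Z_K)^2=1$, every $\mu_k$ has second moment at least $1-C/K$. Equation (2) then yields
$$
1-\frac1y\ge\frac{1-C/K}{1+(1+\Lambda^2)\eta^2y^2},
\qquad\text{so}\qquad
\frac1y\le\frac CK+(1+\Lambda^2)\eta^2y^2 .
$$
If $y\le K$, then $\eta^2y^2\le1/K$. Otherwise $1/y<1/K$. In both cases $\kappa_k\le C/K$, and $h\le T_*/K$. ∎

**Proof of Proposition 7.** Fix $K$ and work on the event $\|W\|_{\rm op}\le3$. Constants $C$ depend only on $U$. We write $X=o(1)$ if, for every $\delta>0$ and every sufficiently large fixed $\ell$, we have $|X|\le\delta$ with high probability. Let $z^k$ be the iterate before step $k$, let $z^0$ be the output, and put $F_k=F_{u_k}(z^k)$.

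*Step 1: the increments.* The minimizer of the quadratic in step $k$ is $Q(J^{\mathsf T}w+\eta w')$, which has covariance $\kappa_kQ$. Let $\lambda$ be the step size. Given the game and the past, the computed $\zeta$ is centered Gaussian with covariance
$$\Sigma=\kappa_kQ\big(I-(I-\lambda Q^{-1})^\ell\big)^2\preceq\kappa_kQ.$$
Hence $\|\Sigma-\kappa_kQ\|_{\rm op}=o(1)$ and $\operatorname{tr}(J\Sigma J^{\mathsf T})\le\kappa_kN$. Moreover,$$\|\Sigma\|_{\rm op}\le2/\eta^2.$$
By the Poincaré inequality, each average of functions of $\zeta$ used below therefore has conditional variance $O(1/n)$, with a constant depending on $K$.

*Step 2: the coordinates follow the scalar chain.* We claim that for every bounded Lipschitz $\varphi$, the average of $\varphi(z^k)$ over each block is $\mathbb E\varphi(Z_k)+o(1)$. For $k=K$ this follows from Lemma 6 and Proposition 2, which also give $\|F_K\|=o(1)$.

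Suppose that the claim holds for $k$. Then $\operatorname{dist}(u_k'(z^k),\mu_k)=o(1)$. Put $a=a_{c_k}(u_k'(z^k))$. Lemma 4 and the identity $c_k=c_\eta(\mu_k)$ give
$$
\|\operatorname{diag}\Sigma-a\|=o(1). \tag{8}
$$
The block average of $\varphi(z^k+\sqrt h\,\zeta)$ is within $o(1)$ of its conditional mean. By (8), that mean is within $o(1)$ of the block average of $\tilde\varphi(z^k)$, where
$$\tilde\varphi(z)=\mathbb E\,\varphi\Big(z+\sqrt{h\,a_{c_k}(u_k'(z))}\,G\Big).$$
The function $\tilde\varphi$ is bounded and Lipschitz, and $\mathbb E\tilde\varphi(Z_k)=\mathbb E\varphi(Z_{k-1})$. This proves the claim for $k-1$.

Thus (8) holds in every step. Since $a\le1$, we also obtain
$$
\frac1N\sum_i\zeta_i^6\le15+o(1),\qquad \|J\zeta\|^2\le\kappa_k+o(1). \tag{9}
$$

*Step 3: the residual.* Taylor expansion, equation (1) and Lemma 5 give, entrywise,
$$
u_{k-1}(z^k+\sqrt h\,\zeta)=u_k(z^k)+\sqrt h\,u_k'(z^k)\zeta+\tfrac h2u_k''(z^k)(\zeta^2-a)+O\big(h^{3/2}(1+|\zeta|^3)\big).
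$$
It follows that $F_{k-1}-F_k=m_k+r_k$, where
$$
m_k=-\sqrt h\,J\zeta+\tfrac h2W\big[u_k''(z^k)(\zeta^2-\operatorname{diag}\Sigma)\big].
$$
By (8), (9) and Lemma 6,
$$
\|m_k\|^2\le C(h\kappa_k+h^2)+o(1)\le CK^{-2}+o(1),\qquad
\|r_k\|\le CK^{-3/2}+o(1).
$$

The vector $m_k$ has conditional mean zero. For any vector $y$ determined by the past, the Poincaré inequality bounds the conditional variance of $y^{\mathsf T}m_k/N$ by $O(\|y\|^2/n)$. Taking $y=m_j$ for $j>k$ gives
$$
\Big\|\sum_km_k\Big\|^2=\sum_k\|m_k\|^2+o(1)\le C/K+o(1).
$$
Adding $F_K$ and the $K$ remainders yields $\|F_0\|\le C/\sqrt K+o(1)$. Since $u_0=U$, the proposition follows. ∎

**Proof of Lemma 8.** Apply the Gaussian norm bound to all $k\times k$ submatrices of $A$ and $B$, with $t^2=6k\log(en/k)$. The total failure probability is at most $2\sum_{k\le n}(en/k)^{-k}=o(1)$. Hence, with high probability, for every $p>0$, each submatrix of $W$ with at most $pN$ rows and columns has norm at most $Cp^{1/4}$. Work on this event and on $\|W\|_{\rm op}\le3$. From here on, constants may depend on $\varepsilon$ and on the Lipschitz constant $\Lambda$ of $U$.

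Put $\varepsilon_k=\varepsilon(1-2^{-k-1})$. In round $k\ge0$, let $F$ be the current residual, and set
$$S_k=\{i:|F_i|>\varepsilon_k\},\qquad m_k=\|F\,1_{S_k}\|.$$
Stop if $S_k$ is empty. Otherwise add $F\,1_{S_k}$ to $z$.

The resulting change $\xi$ in $U(z)$ is supported on $S_k$ and satisfies $\|\xi\|\le\Lambda m_k$. The new residual is $F'=F\,1_{S_k^c}+W\xi$. For $i\in S_{k+1}$ we therefore have
$$
|(W\xi)_i|>\varepsilon\,2^{-k-2},\qquad |F_i'|\le2^{k+3}|(W\xi)_i| .
$$
By Markov's inequality, both $S_k$ and $S_{k+1}$ have at most $(C2^km_k)^2N$ elements. The submatrix bound gives
$$
m_{k+1}\le2^{k+3}\,C\,(2^km_k)^{1/2}\Lambda m_k\le C_14^km_k^{3/2}
$$
for some $C_1\ge1$. Thus $y_k=C_1^2\,16^{k+2}m_k$ satisfies $y_{k+1}\le y_k^{3/2}$.

Choose $\delta$ so that $y_0\le\frac12$. Then $m_k\le2^{-(3/2)^k}$. A nonempty $S_k$ forces $m_k\ge\varepsilon/(2\sqrt N)$, so the process stops after $O(\log\log n)$ rounds. Round $k$ costs $O(N|S_k|)$ operations, and
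$$\sum_k|S_k|\le N\sum_k(2m_k/\varepsilon)^2=O(N).\qquad∎$$

**Proof of Theorem 9.** Put $\nu=\varepsilon/4$ and fix $\delta\in(0,1)$. Choose a smooth periodic $U:\mathbb R\to[-1,1]$ with $|U-\rho_\nu|\le\delta$ on $[-1/\delta,1/\delta]$. By Proposition 7, Algorithm 1 finds $z$ with $\|F_U(z)\|\le\delta$ with high probability. It uses $O(K\ell)$ queries, where $K$ and $\ell$ do not depend on $n$.

With high probability, $\|z\|\le3+\|b\|+\delta\le5+\sigma$. The fraction of coordinates outside $[-1/\delta,1/\delta]$ is then at most $(5+\sigma)^2\delta^2$. Consequently
$$\|F_{\rho_\nu}(z)\|\le\delta+3\|U(z)-\rho_\nu(z)\|\le C(\sigma)\,\delta.$$
For small $\delta$, Lemma 1 shows that $\rho_\nu(z)$ is an $\varepsilon$-equilibrium. For a possibly smaller $\delta$, Lemma 8 reduces every coordinate of the residual to at most $\varepsilon/4$. Lemma 1 then gives a uniform $\varepsilon$-equilibrium. Each of the $O(K\ell)$ queries costs $O(n^2)$ operations, as does the whole procedure of Lemma 8. ∎

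**Proof of Corollary 10.** The lower bound is Theorem 3(b), and the bound with reverse queries is Theorem 9. Finally, $n+1$ forward queries reveal $b$, $A$ and $B$, after which no further queries are needed. ∎
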